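# How Close Are k-means++ Centers? Separation Laws Under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a $d$-dimensional manifold, an optimal set of $k$ centers has aspect ratio $\eta=\Theta(k^{1/d})$. Shah, Agrawal and Jaiswal observed a power law for the centers computed in practice, but could not bound their aspect ratio in terms of $k$. We show that these centers obey different laws. For $k$-means++, $\eta=\Theta(k^{1/d+1/(d+2)})$. For greedy $k$-means++ with $\ell$ candidates per step, the exponent is exactly $1/d+1/(\ell(d+2))$. We also determine the covering radius up to constants, uniformly in $\ell$. Each quantity attains its optimal order if and only if $\ell=\Omega(\log k)$, which is the order of the default in scikit-learn. Finally, $T\ge1$ Lloyd iterations divide the excess of the exponent over $1/d$ by $\Theta(T)$. All results hold for finite samples.

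## 1 Introduction

Given $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^D$, the $k$-means problem asks for a set $C$ of $k$ centers minimizing $\sum_{x\in\mathcal X}\operatorname{dist}(x,C)^2$. The usual solver has two stages. First, $k$-means++ (Arthur & Vassilvitskii, 2007) picks centers one at a time, with probability proportional to the squared distance from the earlier ones. Then Lloyd's iterations move each center to the mean of its cluster. Libraries often use a *greedy* first stage, which draws $\ell$ candidates and keeps the one that lowers the cost most. The default in scikit-learn is $\ell=2+\lfloor\ln k\rfloor$.

**Geometry of the centers.** Most analyses of these algorithms concern the cost. Shah, Agrawal & Jaiswal (2026) single out another quantity: the ratio $\eta$ of the largest to the smallest distance between centers. It enters the running time of their seeding algorithm Qkmeans. For a sample from a $d$-dimensional manifold, they bound the aspect ratio of the whole dataset by $O(n^{3/d})$. Their experiments, which run $k$-means++ and then Lloyd's iterations, suggest a power law in $k$. The law that motivates those experiments concerns optimal centers, which neither stage computes.

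> **Motivating Questions**
>
> 1. *Which scaling law do the computed centers obey?*
> 2. *How many candidates, or how many Lloyd iterations, does it take to recover the law of optimal centers?*

**Contributions.**

1. We determine the aspect ratio exponent and the covering radius of the seeds for every $\ell$.
2. We show that order $\log k$ candidates are necessary and sufficient for either to be of optimal order.
3. We determine, up to a factor depending on $d$, how quickly Lloyd's iterations remove the excess exponent.

### 1.1 Our Contributions

**Assumption 1 (Manifold hypothesis).** The dataset consists of $n$ independent samples from a continuous, strictly positive density $f$ on a smooth compact $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ without boundary.

**Definition 2.** The separation, aspect ratio and covering radius of a finite set $C$ are
$$\operatorname{sep}(C)=\min_{c\ne c'\in C}\|c-c'\|,\qquad \eta(C)=\frac{\operatorname{diam}(C)}{\operatorname{sep}(C)},\qquad \operatorname{cov}(C)=\max_{x\in\mathcal M}\operatorname{dist}(x,C).$$

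The following is our benchmark. It is not used in the proofs.

**Fact 3 (Gruber, 2004).** Optimal $k$-point quantizers of $f$ on $\mathcal M$ have separation and covering radius $\Theta(k^{-1/d})$.

Let $C_k$ be the output of greedy $k$-means++ with $\ell$ candidates (Algorithm 1). We allow the sampling probabilities to be off by a fixed factor $\rho$. The case $\ell=1$ therefore includes $k$-means++. It also includes Qkmeans with unlimited rejection rounds, a correct nearest neighbor structure and no dimension reduction.

**Theorem 4 (Main theorem).** *Under Assumption 1, fix $\delta,\zeta\in(0,1)$. There is $\Lambda=\Lambda(\mathcal M,f,\rho,\delta,\zeta)$ such that for all $k\ge\Lambda$, $\ell\ge1$ and $n\ge\Lambda k^{1+1/\ell}\ln k$, with probability at least $1-\delta$,*
$$\Lambda^{-1}k^{\frac1d+\frac1{\ell(d+2)}}\le\eta(C_k)\le\Lambda\,k^{\frac1d+\frac{1+\zeta}{\ell(d+2)}}$$
*and*
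$$\Lambda^{-1}\le\frac{\operatorname{cov}(C_k)}{k^{-1/d}\left(1+\frac{\ln k}{\ell}\right)^{1/(d+2)}}\le\Lambda .$$
*For $\ell=1$, the upper bound on $\eta$ holds with $\zeta=0$ and needs only $n\ge\Lambda k\ln k$.*

In particular, $\ln\eta\le\frac2d\ln k+O(1)$ in the running time of Qkmeans. Since $\Lambda$ does not depend on $\ell$, the theorem also locates a threshold.

**Corollary 5 (Candidate threshold).** *Let $k\to\infty$, $\ell=\ell(k)$ and $n/(k^{1+1/\ell}\ln k)\to\infty$. The following are equivalent:*

1. *$\ell=\Omega(\log k)$.*
2. *$\eta(C_k)=O(k^{1/d})$ in probability.*
3. *$\operatorname{cov}(C_k)=O(k^{-1/d})$ in probability.*

*When they hold, the smallest and the largest cluster both have $\Theta(n/k)$ points, in probability.*

Let $C^{(T)}$ be the result of $T$ Lloyd iterations on $\mathcal X$, started from $C_k$.

**Theorem 6 (Lloyd's iterations).** *Under Assumption 1, fix $\ell\ge1$ and $T\ge1$. Let $k\to\infty$ and $n/(k^{1+1/\ell}\ln k)\to\infty$. With probability $1-o(1)$,*
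$$\frac{1-o(1)}{((d+1)T+d)\,\ell(d+2)}\le\frac{\ln\eta(C^{(T)})}{\ln k}-\frac1d\le\frac{1+o(1)}{(2T+1)\,\ell(d+2)}.$$
*If instead $T\to\infty$ and $T=o(\log k)$, then $\eta(C^{(T)})=k^{1/d+o(1)}$ with probability $1-o(1)$.*

The effects of candidates and iterations thus multiply: the excess exponent is $\Theta_d(1/(\ell T))$. The two bounds coincide for $d=1$.

### 1.2 Comparison with prior work

**Cost of seeding.** The worst-case cost of $k$-means++ has recently been studied by Reddy (2026) and Kaplan & Naori (2026), and that of its noisy version by Shah (2026). Extra candidates can worsen the worst-case approximation ratio (Bhattacharya et al., 2020), which is $\ell^3\log^3k$ up to lower-order factors (Grunau et al., 2023). Chen et al. (2025) show that about $\ln k$ candidates improve the cost on a class of well-separated instances. Our results concern the spacing of the centers, on data that need not have separated clusters.

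**Spacing of point sets.** Independent points have separation of order $k^{-2/d}$ (Silverman & Brown, 1978) and covering radius of order $(\log k/k)^{1/d}$ (Reznikov & Saff, 2016). Farthest-point traversal attains both optimal orders by design (Gonzalez, 1985; Pronzato & Zhigljavsky, 2023). Choosing among random candidates appears in Mitchell (1991) and, for interval splitting, in Maillard & Paquette (2016). Those rules compare distances or lengths, whereas greedy $k$-means++ compares cost reductions. For $d=\ell=1$, our exponent $4/3$ equals that of the smallest gap between eigenvalues of a random unitary matrix (Ben Arous & Bourgade, 2013). Both processes have quadratic repulsion.

**Lloyd's iterations.** Emelianenko, Ju & Rand (2008) prove that centers do not collapse when $k$ is fixed. The idea of using the depth of a centroid in its convex cell, which underlies Lemma 11(a), comes from that line of work. Klatt et al. (2025) study fluctuations of point counts after finitely many iterations.

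To our knowledge, no earlier work determines either quantity in Table 1 for $k$-means++ or its greedy version.

*Table 1. Orders of growth on a $d$-dimensional manifold.*

| Centers | Aspect ratio | Covering radius $\times\,k^{1/d}$ |
|---|---|---|
| *Prior work* | | |
| Optimal | $k^{1/d}$ | $1$ |
| Independent samples | $k^{2/d}$ | $(\log k)^{1/d}$ |
| Any subset of $\mathcal X$ (Shah, Agrawal & Jaiswal) | $O(n^{3/d})$ | |
| *Our results* | | |
| $k$-means++ | $k^{\frac1d+\frac1{d+2}}$ | $(\log k)^{\frac1{d+2}}$ |
| $\ell$ candidates | $k^{\frac1d+\frac{1+o(1)}{\ell(d+2)}}$ | $(1+\frac{\log k}\ell)^{\frac1{d+2}}$ |
| $2+\lfloor\ln k\rfloor$ candidates | $k^{1/d}$ | $1$ |
| $\ell$ candidates, then $T$ iterations | $k^{\frac1d+\Theta(\frac1{\ell T})}$ | |

## 2 Seeding Algorithm

Let $\mu$ be the uniform distribution on $\mathcal X$. For the current centers $C_t=\{c_1,\dots,c_t\}$, put
$$r_t(x)=\operatorname{dist}(x,C_t),\qquad \Delta_t=\int r_t^2\,d\mu,\qquad \Gamma_t(x)=\int\big(r_t(y)^2-\|y-x\|^2\big)_+\,d\mu(y).$$
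The *gain* $\Gamma_t(x)$ is the decrease in cost from adding $x$.

> **Algorithm 1.** Greedy $k$-means++, with $\ell\ge1$ and $\rho\in(0,1]$
>
> 1. Draw $c_1\sim\mu$.
> 2. For $t=1,\dots,k-1$:
>    - Let $\pi_t$ be a distribution, determined by the past, with $\rho\,r_t^2/\Delta_t\le d\pi_t/d\mu\le\rho^{-1}r_t^2/\Delta_t$.
>    - Draw $\ell$ independent candidates from $\pi_t$.
>    - Let $c_{t+1}$ be a candidate of largest gain.
> 3. Return $C_k$.

We first explain the exponent informally. Measure lengths in units of $k^{-1/d}$. Late in the run, a candidate falls within $u$ of an old center with probability about $u^{d+2}$. All $\ell$ candidates do so with probability about $u^{\ell(d+2)}$. Over $k$ steps, this produces a pair at distance $k^{-1/(\ell(d+2))}$.

The difficulty is to exclude cheaper ways of producing a close pair. A close candidate also wins when its rivals lie in thin or crowded cells, where gains are small. Lemma 8 bounds the gain from below, up to a constant, by
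$$r_t(x)\,s_1^2s_2\cdots s_d,$$
where $s_j$ is the distance from the center nearest to $x$ to that center's $j$th neighbor. So repulsion between centers makes small gains rare, and the rarity of small gains strengthens the repulsion. Iterating these two implications gives the sharp exponent (Lemma 10).

For Lloyd's iterations we argue backwards in time. A tight group of $m$ centers must come from a tight group of $m+2$ centers one step earlier (Lemma 11). Conversely, a group of nested simplices loses only its outer layer at each step.

## 3 Conclusion, Limitations, Future Directions

Under the manifold hypothesis, the aspect ratio exponent of computed centers depends on the algorithm as well as on the dimension. Logarithmically many candidates recover the geometry of optimal centers up to constants.

The exact exponent after $T$ iterations remains open for $d\ge2$. Theorem 6 also does not cover Lloyd's algorithm run to convergence. Our constants depend on the manifold and the density, and we have not measured them experimentally.

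# Appendix

Appendix A collects notation and standard estimates. Appendix B proves Theorem 4 and Corollary 5. Appendix C proves Theorem 6.

## A Notation and Preliminaries

Write
$$p=d+2,\qquad h_t=t^{-1/d},\qquad h=h_k,\qquad L=1+\frac{\ln k}{\ell},\qquad R_t=\operatorname{cov}(C_t).$$
Note that $h_t^2=t\,h_t^p$. Constants in $\lesssim,\asymp,O,\Omega$ depend only on $\mathcal M,f,\rho$ unless indicated otherwise.

We repeatedly use the following domination. If successive trials each succeed with conditional probability at least $q$, then their number of successes dominates a binomial variable with parameter $q$.

**Geometry.** For $x,y\in\mathcal M$, the component of $y-x$ normal to $\mathcal M$ at $x$ has length $O(\|y-x\|^2)$. Within a fixed distance of $x$, the manifold is the graph of a 1-Lipschitz function over its tangent plane. The *lift* of a subset of that plane is the part of the graph above it.

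**The sample.** Chernoff bounds over a net and over dyadic radii give a scale $r_*\asymp(\ln n/n)^{1/d}$ such that, with probability at least $1-1/n$,
$$\mu(B(x,r))\asymp r^d\qquad\text{for all }x\in\mathcal M\text{ and }r_*\le r\le\operatorname{diam}\mathcal M.\tag{1}$$
We fix a sample satisfying (1).

Let $K$ be a convex subset of a tangent plane, near the point of tangency, that contains a ball of radius $4r_*$. Then its lift has mass $\asymp\operatorname{vol}K$. Indeed, with the ball's center as origin, the $2r_*$-neighborhood of $K/2$ lies in $K$, and that of $K$ lies in $2K$. Packing $K/2$ and covering $K$ at scale $r_*$ gives the claim.

The hypothesis on $n$ in Theorem 4 gives
$$r_*\le\theta\,h\,k^{-1/(\ell d)},\tag{2}$$
where $\theta$ can be made arbitrarily small by enlarging $\Lambda$. We choose $\theta$ after all other constants. The weaker hypothesis $n\ge\Lambda k\ln k$ gives $r_*\le\theta h$, which suffices for (3), (4) and Lemma 7.

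**Two deterministic bounds.** Balls of radius a small multiple of $h_t$ around $t$ centers hold at most half the mass. Hence $\Delta_t\gtrsim h_t^2$ and $R_t\gtrsim h_t$, and
$$\pi_t(B(c,r))\lesssim r^p/h_t^2\qquad(c\in C_t,\ r\ge r_*).\tag{3}$$
Integrating over $B(x,r_t(x)/4)$ gives
$$\Gamma_t(x)\gtrsim r_t(x)^p\qquad\text{if }r_t(x)\ge4r_*.\tag{4}$$

## B Theoretical Analysis of Seeding

### B.1 The covering radius

**Lemma 7 (Empty balls).** *There is a constant $A_0$ with the following property. For each $t\le k$ there is an event $\mathcal G_t$ of probability $1-O(e^{-\Omega(t)})$ on which $\Delta_{\lceil t/2\rceil}\lesssim h_t^2$. Moreover, for all $x\in\mathcal M$ and $R\ge A_0h_t$,*
$$\Pr[r_t(x)>R,\ \mathcal G_t]\le\exp\big(-\Omega(\ell(R/h_t)^p)\big).$$

*Proof.* We may assume $t$ is large. At step $j$, the first candidate has $r_j^2\ge\Delta_j/2$ with probability at least $\rho/2$. By (4), the cost then drops by $\Omega(\Delta_j^{p/2})$, so $\Delta_j^{-d/2}$ rises by $\Omega(1)$. A Chernoff bound gives $\Delta_{\lceil t/2\rceil}\le A_1h_t^2$ for a constant $A_1$, except with probability $e^{-\Omega(t)}$.

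Suppose this holds, and consider the steps $\lceil t/2\rceil\le j<t$. Call a gain *large* if it is at least $100A_1h_t^p$. At most $t/100$ of these steps realize a large gain.

Call a step *crowded* if the points of large gain have $\pi_j$-mass above $1/(2\ell)$. A crowded step realizes a large gain with probability at least $1/3$. So, except with probability $e^{-\Omega(t)}$, fewer than $t/4$ steps are crowded and at least $t/5$ are not. Let $\mathcal G_t$ be the event that this and the cost bound both hold.

Suppose $r_j(x)>R$. For $A_0$ large, (4) shows that every point of $B(x,R/2)\cap\mathcal M$ has large gain. This ball has $\pi_j$-mass $\Omega((R/h_t)^p/t)$. At an uncrowded step, the probability that exactly one candidate has large gain, and that it lies in this ball, is at least
$$\ell\,\pi_j(B(x,R/2))\Big(1-\frac1{2\ell}\Big)^{\ell-1}\gtrsim\frac{\ell}{t}\Big(\frac R{h_t}\Big)^p.$$
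That candidate is selected. On the event $\{r_t(x)>R\}\cap\mathcal G_t$, at least $t/5$ such trials all fail. ∎

**Upper bound.** Apply Lemma 7 to an $h_t$-net of $O(t)$ points and sum over $t$, using $\ell L\ge1+\ln k$. For bounded $t$, use $R_t\le\operatorname{diam}\mathcal M$. With probability at least $1-\delta$,
$$R_t\lesssim_\delta h_tL^{1/p}\qquad\text{for all }t\le k.\tag{5}$$
For large $k$ this gives $\operatorname{diam}(C_k)\asymp1$. Bounds on $\eta$ are therefore equivalent to bounds on $1/\operatorname{sep}$.

**Lower bound.** If $\ell\ge\ln k$, the bound $R_k\gtrsim h$ suffices. Otherwise, fix $\lceil\sqrt k\rceil$ disjoint balls centered on $\mathcal M$ that avoid $c_1$. Give them radius $R=\kappa hL^{1/p}$, where $\kappa$ is a small constant.

As long as the bound in (5) holds, a step selects a point in a given ball with probability at most
$$O(\ell R^dR_t^2/h_t^2)=O_\delta(\kappa^d\ell L/k)\le q:=\frac{\ln k}{4k}.$$
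When $m$ balls are empty, the wait until another is hit dominates a geometric variable with parameter $mq$. The sum of independent such variables over $m\le\lceil\sqrt k\rceil$ has mean $(2+o(1))k$ and variance $O(q^{-2})=o(k^2)$. By Chebyshev's inequality, some ball is still empty at time $k$ with probability at least $1-\delta-o(1)$.

### B.2 A close pair exists

Let $r=\lambda hk^{-1/(\ell p)}$, where $\lambda$ is a large constant. By Lemma 7, we may assume $\Delta_{\lceil k/2\rceil}\lesssim h^2$.

Suppose $t\ge k/2$ and $\operatorname{sep}(C_t)>2r$. The balls $B(c,r)$ for $c\in C_t$ are disjoint. By (1) and (2), each contributes $\Omega(r^p)$ to $\Delta_t$. Hence
$$\pi_t\{r_t\le r\}\gtrsim(r/h)^p=\lambda^pk^{-1/\ell}.$$
For $\lambda$ large, all $\ell$ candidates lie in this set with probability $\Omega(\lambda^p/k)$. Therefore
$$\Pr[\operatorname{sep}(C_k)>2r]\le e^{-\Omega(\lambda^p)}+O(e^{-\Omega(k)}).$$
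This proves the lower bound on $\eta$.

### B.3 Separation with one candidate

Let $\ell=1$ and $r>0$, and put $g(x)=\int_{B(x,r)}\|y-x\|^2d\mu(y)$. Step $t$ selects a point within $r$ of an old center with conditional probability $O(h^{-2}\sum_{c\in C_t}g(c))$.

Integrating the tail bound in Lemma 7 gives $\mathbb E\,r_t(x)^2\lesssim h_t^2$ for every $x\in\mathcal M$. Thus
$$\mathbb E\,g(c_{t+1})\lesssim h_t^{-2}\int g(x)\,\mathbb E\,r_t(x)^2\,d\mu(x)\lesssim\int g\,d\mu,$$
and the same bound holds for $c_1$. Over the random sample, $\int g\,d\mu$ has expectation $O(r^p)$. Consequently
$$\Pr[\operatorname{sep}(C_k)\le r]\lesssim k(r/h)^p+1/n .$$
Taking $r$ to be a small multiple of $hk^{-1/p}$ proves the last sentence of Theorem 4.

### B.4 Some useful lemmas

For a center $c$, let $s_j(c)$ be the distance to its $j$th nearest other center. If there is none, set $s_j(c)=\operatorname{diam}\mathcal M$. A single point has infinite separation.

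**Lemma 8 (Gain of a candidate).** *For $x\in\mathcal M$, we have $\Gamma_t(x)\lesssim r_t(x)R_t^{d+1}$. There is a constant $A\ge2$ such that, if $\operatorname{sep}(C_t)\ge Ar_*$ and $c$ is a center nearest to $x$, then*
$$\Gamma_t(x)\gtrsim\max\big\{r_t(x)^p,\ \ r_t(x)\,s_1(c)^2s_2(c)\cdots s_d(c)\big\}.$$

*Proof.* Only points $y\in B(x,R_t)$ contribute to the gain. Since $r_t(y)\le\|y-x\|+r_t(x)$, each contributes at most $2r_t(x)R_t$. This proves the upper bound.

For the lower bound, put the origin at $x$. List the centers as $z_1=c,z_2,\dots$, with norms $a_1\le a_2\le\cdots$. Pad the list of norms with $\operatorname{diam}\mathcal M$ if necessary. Let $v_i$ be the projection of $z_i$ onto the tangent plane at $x$.

Gram–Schmidt gives an orthonormal basis $e_1,\dots,e_d$ of that plane with
$$v_j\in\operatorname{span}(e_1,\dots,e_j),\qquad \langle e_j,v_j\rangle\le0\qquad(j\le\min(d,t)).$$
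For a small constant $\kappa$, consider the box
$$K=\Big\{\sum_{j=1}^dy_je_j:\ \kappa a_{j+1}\le y_j\le2\kappa a_{j+1}\Big\}.$$

Let $y$ lie in the lift of $K$. Only the coordinates $j<i$ can contribute positively to $\langle y,v_i\rangle$, so $\langle y,v_i\rangle\le2\kappa d\,a_i^2$. The normal components contribute $O(\kappa^2a_i^2)$ to $\langle y,z_i\rangle$. Hence
$$\|y-z_i\|^2-\|y\|^2=a_i^2-2\langle y,z_i\rangle\ge a_i^2/2.$$
For $i\ge2$ this is at least $a_1a_2/2$.

For $i=1$ we have $v_1=-\|v_1\|e_1$, so the bound improves to $a_1^2/2+2\kappa a_2\|v_1\|$. Either $\|v_1\|\ge a_1/2$, or the normal component of $z_1$ forces $a_1\gtrsim1$. In both cases the bound is $\Omega(a_1a_2)$.

The shortest side of $K$ is $\kappa a_2\ge\kappa Ar_*/2$. For $A$ large, the lift of $K$ therefore has mass $\gtrsim a_2\cdots a_{d+1}$. Thus
$$\Gamma_t(x)\gtrsim a_1a_2^2a_3\cdots a_{d+1}.$$
Both claims follow, since $a_{j+1}\ge a_1$ and $a_{j+1}\ge s_j(c)/2$. ∎

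Define $q_t(\gamma)=\pi_t\{x:\Gamma_t(x)\le\gamma h_t^p\}$. Suppose $\operatorname{sep}(C_t)\ge Ar_*$ and $r_*/h_t\le\gamma\le1$. By Lemma 8, a point counted by $q_t(\gamma)$ whose nearest center is $c$ lies in $B(c,u_ch_t)$, where
$$u_c\lesssim\min\{\gamma^{1/p},\ \gamma W_t(c)\},\qquad W_t(c)=\frac{h_t^{d+1}}{s_1(c)^2s_2(c)\cdots s_d(c)}.$$
By (3), this ball has $\pi_t$-mass $O((u_c^p+\gamma^p)/t)$. Since $u_c\lesssim1$, for every $\alpha\in[1,p]$ we get
$$q_t(\gamma)\lesssim\gamma,\qquad q_t(\gamma)\lesssim\gamma^\alpha\Big(1+\frac1t\sum_{c\in C_t}W_t(c)^\alpha\Big).\tag{6}$$

**Lemma 9 (Counting tight groups).** *Let $\nu\le J$ be a stopping time, where $J\le k$ is fixed. Suppose that for all $t<\nu$, $c\in C_t$ and $r\ge r_*$,*
$$\Pr[c_{t+1}\in B(c,r)\mid\text{past}]\le J^{-1}(r/\sigma)^a.$$
*Let $r_*\le u_1\le\dots\le u_m<\operatorname{diam}\mathcal M$. The expected number of $c\in C_\nu$ with $s_j(c)\le u_j$ for all $j\le m$ is at most $J\prod_{j=1}^m(2u_j/\sigma)^a$.*

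*Proof.* Such a center $z_0$ and its neighbors $z_1,\dots,z_m$ satisfy $\|z_i-z_j\|\le2u_{\max(i,j)}$. Fix their arrival times, in at most $J^{m+1}$ ways.

Compare each arrival $z_j$ after the first with the earlier arrival $z_i$ of smallest index. The index $\min(i,j)$ is kept for the next comparison, and $\max(i,j)$ is never used again. So $\max(i,j)$ takes each value $1,\dots,m$ exactly once. Conditioning in order of arrival bounds the probability by $\prod_jJ^{-1}(2u_j/\sigma)^a$. ∎

### B.5 Separation with several candidates

Let $\ell\ge2$. Let $\tau$ be the first $t$ with $\operatorname{sep}(C_t)<Ar_*$, or $k$ if there is none.

**Lemma 10 (Small gains are rare).** *For each $\alpha\in[1,p)$ and $\delta>0$ there is $\lambda\ge1$, independent of $k,\ell,n$, with the following property. Put $N_t=\lambda\,(L\ln(ek/t))^\lambda$. With probability at least $1-\delta$, every $t<\tau$ satisfies*
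$$R_t\le N_th_t,\qquad q_t(\gamma)\le(N_t\gamma)^\alpha\quad\text{for all }\gamma\ge r_*/h_t.\tag{7}$$

*Proof.* The case $\alpha=1$ follows from (5) and (6). We show that the statement for $\alpha$ implies it for every $\alpha'$ with $1\le\alpha'<(p+\alpha)/2$. Finitely many such steps reach any exponent below $p$.

*Step 1: repulsion.* Let $\tau'$ be the first time at which (7) fails, or $\tau$ if that is earlier. Then $\Pr[\tau'<\tau]\le\delta$.

Take $t<\tau'$, $c\in C_t$ and $r\ge r_*$. If the selected candidate lies in $B(c,r)$, then by Lemma 8 every other candidate has gain $O(r(N_th_t)^{d+1})$. The conditional probability of this is at most
$$\ell\,\pi_t(B(c,r))\,q_t\big(O(N_t^{d+1}r/h_t)\big)^{\ell-1}\lesssim\frac{r^p}{h_t^2}\Big(O\Big(\frac{N_t^p\,r}{h_t}\Big)\Big)^{\alpha(\ell-1)},$$
where we used $\ell\le2^{\ell-1}$.

For $t\le J\le k$ we have $h_t^{-2}\le J^{-1}h_J^{-p}$. We also have $N_t^p/h_t\lesssim_\lambda N_J^p/h_J$, because $N_t/N_J\le(1+\ln(J/t))^\lambda$. Hence, for $t<\min(\tau',J)$,
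$$\Pr[c_{t+1}\in B(c,r)\mid\text{past}]\le\frac1J\Big(\frac r{\sigma_J}\Big)^{p+\alpha(\ell-1)},\qquad\text{where }\sigma_J\asymp_\lambda\frac{h_J}{N_J^p}.\tag{8}$$
We may take $\sigma_J<\operatorname{diam}\mathcal M$.

*Step 2: a negative moment.* Compute neighbor distances in $C_{\min(\tau',J)}$. Put $\bar s_j=\min\{\max(s_j,r_*),\sigma_J/2\}$ and
$$\Phi_J=\frac1J\sum_{c\in C_{\min(\tau',J)}}\ \prod_{j=1}^d\Big(\frac{\sigma_J}{2\bar s_j(c)}\Big)^{2\alpha'}.$$
Classify each center by the number $m$ of its values $\bar s_j$ below $\sigma_J/2$. Round these values up to $u_j=2^{-i_j}\sigma_J/2$, with integers $i_j\ge0$.

By Lemma 9 and $\ell\ge2$, each class has expected size at most $J\prod_{j\le m}2^{-(p+\alpha)i_j}$. Each member contributes $O(J^{-1}\prod_{j\le m}2^{2\alpha'i_j})$ to $\Phi_J$. Since $2\alpha'<p+\alpha$, the resulting series converges, and $\mathbb E\,\Phi_J\lesssim_{\alpha,\alpha'}1$.

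*Step 3: the improved exponent.* Let $J_i=\lceil k/2^i\rceil$ for $0\le i\le\log_2k$. By Markov's inequality, with probability at least $1-\delta$ we have $\Phi_{J_i}\lesssim_{\alpha,\alpha',\delta}(i+1)^2$ for all $i$.

Given $t<\tau'$, choose $J=J_i$ with $J/2\le t\le J$. The neighbor distances in $C_t$ are at least the corresponding $\bar s_j$. So for $r_*/h_t\le\gamma\le1$, (6) gives
$$q_t(\gamma)\lesssim\gamma^{\alpha'}\Big(1+(h_J/\sigma_J)^{(d+1)\alpha'}\Phi_J\Big).$$
The bracket is at most a constant times a fixed power of $L\ln(ek/t)$. For $\gamma>1$, the bound on $q_t$ in (7) is trivial. This proves (7) for $\alpha'$, with a larger $\lambda$ and failure probability $2\delta$. ∎

### B.6 Proof of the main theorem

Only the upper bound on $\eta$ for $\ell\ge2$ remains. We may assume $\zeta<2/d$. Choose $\alpha<p$ with $1/\alpha\le(1+\zeta/2)/p$, apply Lemma 10, and set
$$r=\delta\,\sigma_k\,k^{-1/(\alpha\ell)}.$$
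Since $k^{1/\ell}=e^{L-1}$, any fixed power of $L$ is at most a constant times $k^{\zeta/(2\ell p)}$. Thus
$$r\gtrsim_{\delta,\zeta}h\,k^{-(1+\zeta)/(\ell p)},$$
and $r\ge Ar_*$ by (2).

Sum (8), with $J=k$, over all steps and centers. The probability that a step $t<\tau'$ selects a point within $r$ of an old center is at most $k(r/\sigma_k)^{\alpha\ell}\le\delta$. Outside this event and the event $\tau'<\tau$, we have $\operatorname{sep}(C_\tau)>r\ge Ar_*$. This forces $\tau=k$. Rescaling $\delta$ completes the proof of Theorem 4. ∎

*Proof of Corollary 5.* Each of $k^{1/\ell}$ and $L$ is bounded exactly when $\ell=\Omega(\log k)$. This gives the equivalence. The cell of a center $c$ contains $\mathcal M\cap B(c,\operatorname{sep}(C_k)/3)$ and lies in $B(c,\operatorname{cov}(C_k))$. When both radii have order $h$, (1) shows that its mass has order $1/k$. ∎

## C Theoretical Analysis of Lloyd's Iterations

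### C.1 One iteration

Call $C\subset\mathbb R^D$ *$(s,R)$-tame* if $\operatorname{sep}(C)\ge s$, $\operatorname{cov}(C)\le R$, and every center is within $R^2$ of $\mathcal M$. Let $V_c\subset\mathcal M$ be the Voronoi cell of $c$. Primes denote images under one Lloyd iteration, with ties broken arbitrarily.

**Lemma 11 (Tracing a group backwards).** *Let $C$ be $(s,R)$-tame with $s\le R$. Suppose $R$ and $(R^2+r_*)/s$ are sufficiently small. Then $C'$ is $(\Omega(s),O(R))$-tame, and the following hold.*

*(a) Let $c\ne\tilde c$ be centers. Let $\phi$ be the signed distance to their bisector, positive at $c$. Then*
$$\|c-\tilde c\|\lesssim\max_{V_c}\phi\lesssim\|c'-\tilde c'\|.$$

*(b) If $S\subset C$ has $m\ge2$ points and $\operatorname{diam}(S')\le r\le R$, then some $m+2$ points of $C$ have diameter $O(r)$.*

*Proof.* Put the origin at a point of $\mathcal M$ nearest to $c$, and let $\Pi$ be the tangent plane there. Points of $\mathcal M\cup C$ within $O(R)$ of the origin are within $O(R^2)$ of $\Pi$.

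The Voronoi cell $U$ of $c$ in $\mathbb R^D$ is convex and contains $B(0,s/3)$. It therefore contains the $s/6$-neighborhood of $U/2$. For $K=U\cap\Pi\cap B(0,3R)$, this gives
$$\operatorname{lift}(K/2)\subset V_c\subset\operatorname{lift}(2K).\tag{9}$$
The first set lies in the interior of $U$, so ties do not affect it. In particular, the cluster of $c$ has mass $\asymp\operatorname{vol}K$.

(a) Let $\phi$ attain its maximum $M$ over $K$ at $z$. Then $M\ge\phi(0)\ge\|c-\tilde c\|/3$, which is much larger than $R^2$.

Since $\phi$ is affine and nonnegative on $K$, it is at least $M/4$ on $(z+K)/4\subset K/2$. So it is at least $M/5$ on the lift of this set, which holds a constant fraction of the cluster. Hence $\phi(c')\gtrsim M$.

On $2K$ we have $\phi\le2M$, so (9) gives $\phi(0)\le\max_{V_c}\phi\le3M$. Finally, $\phi(\tilde c')\le0$, so $\|c'-\tilde c'\|\ge\phi(c')$. This proves (a).

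Part (a) gives the separation of $C'$. The other two tameness conditions hold because $c'$ is an average of points of $\mathcal M\cap B(c,R)$.

(b) Let $c,\tilde c\in S$ realize the diameter $w$ of $S$. By (a), $s\le w\lesssim r$. Put $e=(c-\tilde c)/w$. Expanding $\|b-\tilde c\|^2\le w^2$ gives
$$\langle e,b-c\rangle\le-\frac{s^2}{2w}\qquad\text{for }b\in S\setminus\{c\}.\tag{10}$$

Let $\lambda\ge w$ be a large constant multiple of $r$. The component of $e$ normal to $\Pi$ is $O(R^2/w)$. So there is a point $y=c+\lambda e+\xi\in\mathcal M$ with $\xi\perp\Pi$ and $\|\xi\|=O(\lambda R^2/w)\le\lambda/2$.

We have $\phi(y)\ge\lambda/2$, so $y\notin V_c$ by (a). Some center $b$ is therefore closer to $y$ than $c$ is. It satisfies $\|b-c\|\le3\lambda$ and
$$0<\|b-c\|^2<2\lambda\langle e,b-c\rangle+2\langle\xi,b-c\rangle.$$
The normal component of $b-c$ is $O(R^2)$. Hence
$$\langle e,b-c\rangle>-O(R^4/w)\ge-\frac{s^2}{4w}.$$
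By (10), $b\notin S$.

The same argument at $\tilde c$ gives a center $\tilde b\notin S$ within $O(r)$ of $\tilde c$, with $\langle-e,\tilde b-\tilde c\rangle>-s^2/(4w)$. If $b=\tilde b$, adding the two inequalities gives $-w>-s^2/(2w)$, which contradicts $w\ge s$. So $S\cup\{b,\tilde b\}$ is the required set. ∎

### C.2 The upper bound

From now on $\ell$ is fixed. By Theorem 4, with probability $1-o(1)$ the seeds are $(s,R)$-tame with
$$s=h\,k^{-1/(\ell p)-o(1)},\qquad R=h\,k^{o(1)}.$$
Since $p>d$, we have $(R^2+r_*)/s\le k^{-\Omega_\ell(1)}$. Each iteration changes $s$ and $R$ by constant factors. So Lemma 11 applies throughout any $o(\log k)$ iterations, and the diameter of the centers stays of order one.

Fix $T$ and a small $\zeta>0$, and put
$$u=h\,k^{-\frac{1+\zeta}{(2T+1)\ell p}}.$$
Lemma 9 applies with $J=k$, $\sigma=hk^{-o(1)}$ and $a$ arbitrarily close to $\ell p$. For $\ell=1$ this follows from (3). For $\ell\ge2$ it follows from (8), whose stopping time equals $k$ with probability at least $1-2\delta$ by B.6.

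Take $m=2T+1$ and all $u_j=u$. The expected count in Lemma 9 is $o(1)$. As $\delta$ is arbitrary, with probability $1-o(1)$ no $2T+2$ seeds have diameter at most $u$. Applying Lemma 11(b) $T$ times gives $\operatorname{sep}(C^{(T)})\gtrsim_Tu$. This is the upper bound of Theorem 6.

Now suppose $T\to\infty$ and $T=o(\log k)$. Apply this bound after a fixed number $T_0$ of iterations. By Lemma 11(a), the remaining iterations lose only a factor $e^{O(T)}=k^{o(1)}$. Since $T_0$ is arbitrary, $\eta(C^{(T)})\le k^{1/d+o(1)}$. Packing balls around the centers gives $\eta(C^{(T)})\ge k^{1/d-o(1)}$.

### C.3 The lower bound

Constants may now depend on $T$ and $\ell$.

Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. A *nest* with $H$ layers is a set
$$\{\lambda_jv_i:\ 0\le i\le d,\ 1\le j\le H\},\qquad 0<\lambda_1<\dots<\lambda_H.$$
Put $m=(d+1)(T+1)$, fix $\zeta\in(0,1)$, and let
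$$r=h\,k^{-\frac{1-\zeta}{(m-1)\ell p}},\qquad b=\frac h{\ln k},\qquad \omega=(r/h)^{\ell p}.$$
Both $r/r_*$ and $b/r$ are at least a positive power of $k$. By (5) and Lemma 7, we may assume $R_t\le h(\ln k)^{1/(d+1)}$ and $\Delta_t\lesssim h^2$ for all $t\ge\lceil k/2\rceil$.

*Step 1: the seeds contain an isolated nest.* List the nest with $T+1$ layers and $\lambda_j=j$ from the inside out, as $z_1,\dots,z_m$. For a center $c$, identify its tangent plane with $\mathbb R^d$. Its $j$th *target* is the ball of radius $r/\ln k$ around the lift of $c+r(z_j-z_1)$.

Call $c$ a *$j$-pattern* if $B(c,b)$ contains exactly $j$ centers: $c$ itself and one in each of the targets $2,\dots,j$. The pattern stays *intact* until $B(c,b)$ receives another center.

By (3), a given pattern ceases to be intact by time $k$ with conditional probability $O((\ln k)^{-p})$. Markov's inequality then has two consequences, each with probability $1-o(1)$:

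- There are at least $n_1=\lceil k/4\rceil$ 1-patterns at time $\lceil k/2\rceil$. We designate $n_1$ of them.
- If we designate up to a prescribed number $n_j$ of $j$-patterns as they appear, fewer than $n_j/2$ of them ever cease to be intact.

Let $x$ be a data point in the next target of an intact pattern. In the direction $v_i$ of the new vertex, $x$ lies $\Omega(r)$ beyond every center of the pattern. Consider the ball around the lift of $c+(b/4)v_i$ whose radius is a small multiple of $b$. Adding $x$ lowers the squared distance of every data point in this ball by $\Omega(rb)$. Thus $\Gamma_t(x)\gtrsim rb^{d+1}$.

By Lemma 8, $x$ beats every candidate within $r'=r/(\ln k)^{2p}$ of a center. The intact 1-patterns show that such candidates have $\pi_t$-mass $\Omega((r'/h)^p)$. The target itself has $\pi_t$-mass $\Omega(k^{-1}(r/h)^p(\ln k)^{-d})$. So a step extends a given intact pattern with probability at least $\omega/(k(\ln k)^{O(1)})$. These events are disjoint for different patterns.

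Split the second half of the run into $m-1$ phases of nearly equal length. Suppose phase $j$ starts with $n_j$ designated $j$-patterns. While half of these and half of the designated 1-patterns remain intact, each step extends one with probability at least $n_j\omega/(k(\ln k)^{O(1)})$. Binomial domination gives at least
$$n_{j+1}=\big\lfloor n_j\omega/(\ln k)^{O(1)}\big\rfloor$$
extensions with probability $1-o(1)$. We designate the first $n_{j+1}$ of them. All these numbers tend to infinity, because $k\omega^{m-1}=k^\zeta$. So with probability $1-o(1)$, some $m$-pattern is intact at time $k$.

*Step 2: each iteration removes one layer.* Magnify by $1/r$ around the middle of this pattern. As $k\to\infty$, its centers converge to a nest with $T+1$ layers, and all other centers tend to infinity.

The magnified measure $\mu$, suitably normalized, converges locally to Lebesgue measure on $\mathbb R^d$. Indeed, $f$ is continuous. Also, by Chernoff bounds, with probability $1-o(1)$ every ball $B$ centered on $\mathcal M$ with radius between $r/\ln k$ and $b$ has mass $(1+o(1))\int_Bf$.

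Suppose the magnified centers converge to a nest with $H\ge2$ layers, and all others tend to infinity. The limiting cell of $\lambda_jv_i$ is the part of the cone $\{y:\langle y,v_i\rangle=\max_{i'}\langle y,v_{i'}\rangle\}$ on which
$$\frac{\lambda_{j-1}+\lambda_j}2\le\langle y,v_i\rangle\le\frac{\lambda_j+\lambda_{j+1}}2 .$$
The first constraint is absent for $j=1$, and the second is absent for $j=H$.

For $j<H$, this cell is bounded. By (9) and the convexity of $K$, the actual magnified cells are bounded too, so their centroids converge. By symmetry, the limits are $\lambda_j'v_i$ with $0<\lambda_1'<\dots<\lambda_{H-1}'$.

For $j=H$, the cell extends arbitrarily far beyond its bisector with $\lambda_{H-1}v_i$. By Lemma 11(a), its centroid tends to infinity. The same lemma shows that the centers outside the nest still tend to infinity. One iteration therefore leaves a nest with $H-1$ layers.

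After $T$ iterations, one layer of $d+1\ge2$ points remains. Hence $\operatorname{sep}(C^{(T)})=O(r)$. Since $m-1=(d+1)T+d$ and $\zeta$ is arbitrary, this proves the lower bound and completes the proof of Theorem 6. ∎
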